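# Steffensen's method for generalized equations: local convergence from one geometric series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Argyros and Hilout on Steffensen's method for generalized equations in Banach spaces. The setting is theirs: the set-valued part has closed graph and a pseudo-Lipschitz inverse with modulus $M$, and the divided differences are bounded by $d$, with $Md<1$, and satisfy a Hölder condition of exponent $p\in(0,1]$. From every point near the solution we obtain a sequence of iterates converging with order $1+p$, with the original error constant. Each iterate is the sum of a geometrically convergent series. No fixed point or perturbation theorem is used, and two of the original assumptions are dropped. At the endpoint $p=0$, the original statement holds if its threshold constant is at most $1$ and can fail otherwise.

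## 1. Introduction

Let $X$ be a Banach space, $D\subset X$ an open set, $F:D\to X$ a mapping, and $G:X\rightrightarrows X$ a set-valued map with closed graph. Suppose that $x^*\in D$ solves

$$0\in F(x)+G(x). \tag{1.1}$$

Given an auxiliary map $g:D\to X$, Steffensen's method seeks $x^*$ through the inclusions

$$0\in F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}),\qquad k=0,1,\dots \tag{1.2}$$

The divided differences $[x,y;F]$ are given bounded linear operators on $X$ such that

$$[x,y;F](x-y)=F(x)-F(y). \tag{1.3}$$

Argyros and Hilout [1, Theorem 3.1], refining earlier work of Hilout, proved a local superlinear convergence theorem for (1.2). The difficulty is to show that (1.2) has a solution $x_{k+1}$ close enough to $x^*$. They recast this as a fixed point problem and verify the hypotheses of the set-valued contraction theorem of Dontchev and Hager [5]. Later analyses of Newton-type methods obtain the next iterate from the stability of metric regularity under perturbation; see [6], [3, Section 5] and [4, Sections 4–5]. On either route, a complete proof consists of a general existence theorem, its proof, and a reduction to it.

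Here we write $x_{k+1}-x^*$ directly as the sum of a series. Compared with [1]:

(a) the proof quotes nothing beyond the convergence of absolutely convergent series in $X$;

(b) one geometric bound shows that the terms can be chosen, that the series converges, and that its sum obeys the error estimate;

(c) the assumptions involving the constants $\nu_1$ and $d_0$ of [1] are not needed.

The device of successive corrections is classical. It comes from the proof of Banach's open mapping theorem and from Lyusternik [8] and Graves [7], and it also underlies the fixed point theorems in [9] and [5]. Cibulka, Fabian and Kruger [3] have emphasized that a Newton step requires an openness estimate at only one point. Our contribution is the short argument that results from starting the corrections at the solution itself and summing them by linearity.

The proof for $p>0$ is in Section 3. The hypotheses of [1] formally allow $p=0$ as well. That case gives no superlinear rate and needs a correction, which is made in Section 4.

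## 2. Preliminaries

We write $B_r(x)$ for the closed ball with center $x$ and radius $r$. Let $V\subset D$ be a ball centered at $x^*$ on which the divided differences are given. As (1.2) requires, this includes $[x,g(x);F]$ when $g(x)=x$. Put

$$Q(u)=F(x^*)+G(x^*+u).$$

The graph of $Q$ is closed, and $0\in Q(0)$. Our assumptions are the following.

**(H0)** $\|g(x)-x^*\|\le\alpha_0\|x-x^*\|$ for $x\in V$, where $\alpha_0\in[0,1]$. In particular, $g(V)\subset V$.

**(H1)** $\|[x,g(x);F]-[x,x^*;F]\|\le\nu_0\|g(x)-x^*\|^p$ for $x\in V$, where $p\in[0,1]$ and $0^0=1$.

**(H2)** $(F(x^*)+G)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ with modulus $M$, in the sense of Aubin [2]. That is, for some $a,b>0$,

$$\operatorname{dist}\big(u,Q^{-1}(v+h)\big)\le M\|h\|$$

whenever

$$v\in Q(u),\qquad \|u\|\le a,\qquad \|v\|\le b,\qquad \|v+h\|\le b. \tag{2.1}$$

**(H3)** $\|[x,g(x);F]\|\le d$ for $x\in V$, and $Md<1$.

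Each of these is contained in the assumption of the same name in [1].

We use (H2) in the following form. If $L>M$ and (2.1) holds, then

$$v+h\in Q(u+e)\quad\text{for some } e \text{ with } \|e\|\le L\|h\|. \tag{2.2}$$

For $h\neq0$ this follows from the definition of distance. For $h=0$, take $e=0$.

## 3. Local convergence analysis

Set

$$C_0=\frac{M\nu_0\alpha_0^p}{1-Md}.$$

**Theorem 3.1.** *Assume (H0)–(H3) with $p>0$, and let $C>C_0$. There is $\delta>0$ such that every $x_0\in B_\delta(x^*)$ starts a sequence $(x_k)$ in $B_\delta(x^*)$ that satisfies (1.2), converges to $x^*$, and obeys*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{p+1},\qquad k=0,1,\dots \tag{3.1}$$

We first construct one step.

**Proposition 3.2.** *Assume (H0)–(H3). Let $L>M$ satisfy $Ld<1$, put $c_L=\nu_0\alpha_0^p/(1-Ld)$, and let $\delta>0$ satisfy*

$$B_\delta(x^*)\subset V,\qquad c_L\,\delta^{p+1}\le\min\{a/L,\ b\}. \tag{3.2}$$

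*Then for each $x\in B_\delta(x^*)$ there is $x^+\in X$ with*

$$0\in F(x)+[x,g(x);F](x^+-x)+G(x^+),\qquad \|x^+-x^*\|\le Lc_L\|x-x^*\|^{p+1}. \tag{3.3}$$

**Proof.** Put $A=[x,g(x);F]$ and

$$w=F(x^*)-F(x)+A(x-x^*)=\big(A-[x,x^*;F]\big)(x-x^*).$$

For $x^+=x^*+u$, the inclusion in (3.3) reads $w-Au\in Q(u)$. By (H0) and (H1),

$$s:=\frac{\|w\|}{1-Ld}\le c_L\|x-x^*\|^{p+1}. \tag{3.4}$$

Starting from $v_0=w$, we choose $u_n$ and $v_{n+1}$ for $n=0,1,\dots$ so that

$$v_0+\dots+v_n\in Q(u_0+\dots+u_n),\qquad \|u_n\|\le L\|v_n\|,\qquad v_{n+1}=-Au_n. \tag{3.5}$$

To see that this is possible, suppose that (3.5) holds for all indices below $n$. Since $\|A\|\le d$, we have $\|v_j\|\le(Ld)^j\|w\|$ for $j\le n$. Hence, by (3.2) and (3.4),

$$\sum_{j\le n}\|v_j\|\le s\le b,\qquad \sum_{j<n}\|u_j\|\le Ls\le a. \tag{3.6}$$

So (2.2) applies with $h=v_n$ at the point $\big(\sum_{j<n}u_j,\sum_{j<n}v_j\big)$ of the graph of $Q$, which is the origin when $n=0$. It supplies $u_n$, and we set $v_{n+1}=-Au_n$.

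By (3.6), the series $u=\sum_n u_n$ converges and $\|u\|\le Ls$. Since $A$ is bounded and linear, $\sum_n v_n=w-Au$. The graph of $Q$ is closed, so (3.5) gives $w-Au\in Q(u)$. Together with (3.4), this proves (3.3). $\square$

**Proof of Theorem 3.1.** As $L\downarrow M$ we have $Lc_L\to C_0$. Fix $L>M$ with $Ld<1$ and $Lc_L\le C$, and then fix $\delta>0$ satisfying (3.2) and $C\delta^p<1$. Given $x_k\in B_\delta(x^*)$, Proposition 3.2 provides $x_{k+1}$ satisfying (1.2) and (3.1). In particular,

$$\|x_{k+1}-x^*\|\le C\delta^p\|x_k-x^*\|.$$

Thus the iterates remain in $B_\delta(x^*)$ and converge to $x^*$. $\square$

**Remark 3.3.** To apply the fixed point theorem, the proof in [1] bounds $w-Au$ for all $u$ in a ball and then establishes a contraction estimate for a set-valued map. The first of these steps, (3.14)–(3.15) in [1], is where the second Hölder inequality (with constant $\nu_1$) and the bound on $\|F(x)-F(x^*)\|$ enter. Above, only the partial sums need to be controlled, and (3.6) does this. Likewise, we never prove metric regularity of $A+Q$ around the origin, which is what the perturbation theorem [6, Theorem 5E.1] provides.

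**Remark 3.4.** The one appeal to completeness cannot be removed. Take the space of finitely supported sequences with the supremum norm. Let $S$ be the right shift, $e_1$ the first unit vector, and $\xi(x)$ the first coordinate of $x$. Put $x^*=0$, $g(x)=x$, $G(x)=\{x\}$, and

$$F(x)=\xi(x)^2e_1-\tfrac12Sx,\qquad [x,y;F]h=\xi(x+y)\,\xi(h)\,e_1-\tfrac12Sh.$$

Then (H0)–(H3) hold on $B_{1/4}(0)$ with $M=\alpha_0=\nu_0=p=1$ and $d=\frac12$. A step of (1.2) from a point $x$ of this ball would have coordinates $2^{1-j}\xi(x)^2/(1+2\xi(x))$ for $j\ge1$. So no step exists in this space when $\xi(x)\ne0$.

## 4. The endpoint $p=0$ and conclusion

When $p=0$, shrinking $\delta$ no longer makes $C\delta^p$ small. The proof in [1] also relies on this, in its step $r_0\le\delta$. The following result determines the values of $C_0$ for which the original statement remains true.

**Proposition 4.1.** *Let $p=0$.*

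*(i) Assume (H0)–(H3) and $C_0\le1$. For each $C>C_0$ there is $\delta>0$ such that every $x_0\in B_\delta(x^*)$ starts a sequence in $V$ satisfying (1.2) and (3.1). If $C_0<1$, the sequence can be chosen to converge to $x^*$.*

*(ii) For each $\kappa>1$ there is a problem in $\mathbb R^2$ that satisfies all assumptions of [1] with $C_0=\kappa$, and for which no infinite sequence satisfying (1.2) starts at any $x_0\neq x^*$.*

**Proof.** (i) If $C_0<1$, we may decrease $C$ so that $C_0<C<1$. The proof of Theorem 3.1 then applies unchanged.

If $C_0=1$, choose $L_0\ge L_1\ge\dots>M$ with $L_0d<1$ and

$$L_kc_{L_k}\le\min\{C,\ 1+2^{-k}\}.$$

Let $\rho$ be a radius satisfying (3.2) for $L_0$, and hence for every $L_k$. Take $\delta=\rho/8$, and at step $k$ use Proposition 3.2 with $L_k$ and radius $\rho$. The iterates stay in $B_\rho(x^*)$ because $\prod_{k\ge0}(1+2^{-k})\le\exp(2)<8$.

(ii) Let $X=D$ be the Euclidean plane, $F=0$ and $x^*=0$. Put $G(x)=\{x\}$ for $\|x\|\le1$ and $G(x)=\emptyset$ otherwise. Let $g$ be the rotation through an angle $\theta\in(0,\pi)$ with $\kappa\cos(\theta/2)>1$. Define

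$$d=\frac{\kappa}{1+\kappa},\qquad [x,y;F]=-dP_{x-y},$$

where $P_h$ is the orthogonal projection onto $h^\perp$ for $h\ne0$, and $P_0=0$.

These operators satisfy (1.3) and have norm at most $d$. Any two of them differ by at most $d$ in norm, because two orthogonal projections differ by at most $1$. Hence the assumptions of [1] hold with $M=\alpha_0=1$ and $\nu_0=\nu_1=d_0=d$. This gives $C_0=d/(1-d)=\kappa$.

Let $x_k\ne0$ and $P=P_{x_k-g(x_k)}$. Then (1.2) says that

$$\|x_{k+1}\|\le1\qquad\text{and}\qquad x_{k+1}=dP(x_{k+1}-x_k).$$

The equation puts $x_{k+1}$ in the range of $P$, so $x_{k+1}=-\kappa Px_k$. That range is spanned by $x_k+g(x_k)$, which makes the angle $\theta/2$ with $x_k$. Therefore

$$\|x_{k+1}\|=\kappa\cos(\theta/2)\,\|x_k\|.$$

An infinite sequence would be unbounded, contradicting $\|x_{k+1}\|\le1$. $\square$

**Conclusion.** For every $p\in(0,1]$, the theorem of Argyros and Hilout follows from the recursion (3.5) and the bound (3.6), with the same constant and fewer assumptions. The same construction covers $p=0$ when $C_0\le1$, and that restriction on $C_0$ cannot be relaxed.
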